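# The cost of redundant attributes in instance-based prediction of smooth functions

Claude

*Autonomous unpublished manuscript*

Instances described by many attributes often lie on a set of low dimension. This paper determines, up to logarithmic factors, how many of them must be stored to predict a smooth numeric function to within γ. The instances lie in an arbitrary subset of the Euclidean unit ball in $R^n$ whose packing numbers grow with exponent $d\le n$. The function has smoothness $s>1$, with derivatives bounded in operator norm. The answer, in the worst case over such sets and functions, is an explicit quantity $V(\gamma)$. An incremental algorithm that saves only mispredicted instances attains it, and the same quantity gives the optimal mistake bound, the sample complexity, and the minimax risk for bounded noisy values. For small γ it equals $n^{\kappa}\gamma^{-d/s}$, where κ is roughly $s/2$ for large $s$, while the usual count of local polynomial coefficients gives roughly $s$. For large $n$ it equals $\gamma^{-\beta}$, with $\beta=\max\{d/\min(s,2),\,2d/(d+2)\}$. Thus local linearity can be exploited however many attributes there are, and further smoothness cannot. Constants depend on $s$ and on the packing bound, but never on $n$.

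*Key words:* instance-based prediction, storage requirements, intrinsic dimension, incremental learning, minimax rates.

## 1. Introduction

Kibler, Aha, and Albert (1989) showed that functions with bounded slope can be learned from stored instances under any distribution. They expected that saving only some instances would work for numeric prediction, as it does for classification (Hart 1968; Aha *et al.* 1991). They also argued that instance-based prediction (IBP) suits functions that are locally linear. Their proof covers the whole instance space, so its bound is exponential in the number $n$ of attributes, and it does not use local linearity. This leaves a basic question. When the attributes are redundant and the function is smooth, how much must be stored?

Two cases are well understood. For bounded slope, only the intrinsic dimension $d$ of the data matters, and about $\gamma^{-d}$ instances are needed (Kulkarni and Posner 1995; Kpotufe 2011). For smoothness $s$ and fixed $n=d$, the complexity is $\gamma^{-d/s}$ (Kolmogorov and Tikhomirov 1959; Stone 1982). The exponent $d/s$ persists on smooth manifolds (Bickel and Li 2007) and on sets of low box dimension (Nakada and Imaizumi 2020; Hamm and Steinwart 2021). The constants in these results depend on $n$. Jiao *et al.* (2023) obtained polynomial dependence for neural network regression. Counting the coefficients of a local polynomial gives the factor $n^{\lceil s\rceil-1}$. To our knowledge, the true dependence on $n$ has not been determined.

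Storage has been studied separately. Christiansen (2013) bounded the storage of Hart's classifier by a perceptron argument. Doron-Arad *et al.* (2026) studied the cumulative loss of noise-free online regression through covering numbers. These results do not give the dependence on $n$ for smooth functions.

We determine that dependence for all $s>1$ and $0<d\le n$, up to a power of $\min\{\log 2n,\log(2/\gamma)\}$. The main idea is to expand the function along a tree of stored instances, taking each derivative in a direction from a different level of the tree. Each resulting term is charged to whichever level makes it cheapest to learn. A matching construction shows that a product of directions from different levels is also the hardest case.

Several tools are borrowed. The tree is a variant of the cover tree (Beygelzimer *et al.* 2006). Expansions over scales were used for online regression by Gaillard and Gerchinovitz (2015). Taking derivatives of different orders at different points recalls Abel–Goncharov interpolation (Davis 1963). The exponent $2d/(d+2)$ is familiar from the entropy of convex hulls (Ball and Pajor 1990).

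Section 2 states the problem and describes the algorithm. Section 3 proves the upper bounds, and Sect. 4 proves the lower bounds. Section 5 discusses their scope.

## 2. Algorithms and illustrations

Fix $s>1$, $d>0$, and $A\ge1$, and let $q=\lceil s\rceil-1$. The letters $c$ and $C$ denote positive constants that depend only on $s,d,A$. Lengths are Euclidean. The norm of a multilinear form is its supremum over unit vectors.

A subset $X$ of the unit ball of $R^n$ is *admissible* if, for each $0<r\le1$, any subset of $X$ with pairwise distances greater than $r$ has at most $Ar^{-d}$ points. No other structure is assumed.

The class $F_s$ consists of the real functions on the unit ball with
$$\|D^kf(x)\|\le1\quad(0\le k\le q),\qquad \|D^qf(x)-D^qf(x')\|\le|x-x'|^{s-q}.$$
We take $F_2$ as the meaning of "locally linear".

Put $\alpha_j=1$ for $j<q$ and $\alpha_q=s-q$, so that $\sum_{j=k}^q\alpha_j=s-k$. For $U,T\ge1$ define
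$$G(U)=\prod_{j=1}^q\max\{1,U/n^{j-1}\}^{-\alpha_j/d},$$
$$g(T)=T^{-1/d}\max_{\max\{1,T/n\}\le U\le T}\sqrt{U/T}\;G(U).\tag{1}$$
For $\lambda\ge1$ we have
$$T^{-s/d}\le g(T)\le T^{-1/d},\qquad g(\lambda T)\le\lambda^{-1/d}g(T).\tag{2}$$
For the last inequality, replace a maximizer $U$ for $\lambda T$ by $\max\{1,U/\lambda\}$. Hence, for $0<\gamma\le1$, there is a unique $V(\gamma)$ with $g(V(\gamma))=\gamma$. It satisfies
$$\gamma^{-d/s}\le V(\gamma)\le\gamma^{-d},\qquad V(\gamma/\lambda)\le\lambda^dV(\gamma).$$

The formula simplifies in two ranges. If $T\ge n^q$, each maximum in $G$ equals its second entry, and the best $U$ is $T$ or $T/n$. Writing $x_+=\max\{x,0\}$, this gives
$$V(\gamma)=n^\kappa\gamma^{-d/s},\qquad \kappa=\frac1s\Big[\sum_{j=2}^q(s-j)+\Big(s-1-\frac d2\Big)_+\Big],\tag{3}$$
whenever $V(\gamma)\ge n^q$. In particular, (3) holds for $\gamma\le n^{-qs/d}$.

If $T\le n$, only the first factor of $G$ remains, and the best $U$ is $1$ or $T$. This gives
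$$V(\gamma)=\gamma^{-\beta},\qquad\beta=\max\Big\{\frac d{\min\{s,2\}},\frac{2d}{d+2}\Big\},\tag{4}$$
whenever $V(\gamma)\le n$. In particular, (4) holds for $n\ge\gamma^{-d}$. Since $V$ is nondecreasing in $n$, the value in (4) is an upper bound for every $n$. Table 1 gives examples.

TABLE 1. Values of $V(\gamma)$

| Case | Counting coefficients | Small γ | Large $n$ |
|---|---|---|---|
| $s=2,\ d=1$ | $n\gamma^{-1/2}$ | $n^{1/4}\gamma^{-1/2}$ | $\gamma^{-2/3}$ |
| $s=2,\ d\ge2$ | $n\gamma^{-d/2}$ | $\gamma^{-d/2}$ | $\gamma^{-d/2}$ |
| $s=3,\ d\ge4$ | $n^2\gamma^{-d/3}$ | $n^{1/3}\gamma^{-d/3}$ | $\gamma^{-d/2}$ |
| $s=4,\ d\ge6$ | $n^3\gamma^{-d/4}$ | $n^{3/4}\gamma^{-d/4}$ | $\gamma^{-d/2}$ |

**The tree.** The algorithm keeps a tree with levels $0,\dots,H$, where $H=\lceil\log_2(8/\gamma)\rceil$. Each node is located at a point, and the root is at the origin.

Given $x$, find the deepest level $j$ that has a node within $2^{-j}$ of $x$. Choose the oldest such node. The *path* $c_0,\dots,c_H$ of $x$ runs from the root to this node and continues with new nodes, all located at $x$. The new nodes are kept only if $x$ is saved, and the path of a saved instance never changes.

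Write $u_j=c_j-c_{j-1}$ and $v_j=2^{j-1}u_j$. Then $|v_j|\le1$ and $|x-c_H|\le2^{-H}$. Distinct nodes at level $j$ are more than $2^{-j}$ apart. So level $j$ has at most $At_j$ nodes, where $t_j=2^{dj}$.

**The similarity.** An *index* is a sequence $I=(i_0,\dots,i_k)$ with $0\le k\le q$ and
$$H\ge i_0\ge\dots\ge i_{k-1}>i_k\ge0.$$
For $k=0$ it is any single level. Given an integer $\ell\ge0$, put $T=2^{d\ell}$ and
$$a_I=2^{-(i_0+\dots+i_{k-1})-(s-k)i_k},\qquad \Delta_I=1+\max_j|i_j-\ell|,$$
$$U_I=\min_{1\le h\le k}t_{i_h}n^{h-1}\qquad(U_I=\infty\text{ if }k=0).$$
We divide the indices into three types.

- $I$ has *type 1* if $\min_{0\le h\le k}t_{i_h}n^h\le T\Delta_I^{-q-4}$. Let $h_I$ attain this minimum, and put $w_I=a_I^2$.
- $I$ has *type 2* if it is not of type 1 and $U_I\le T$. Let $h_I$ attain the minimum defining $U_I$, and put $w_I=\gamma a_I\sqrt{U_I/T}$.
- Every other index has *type 3*.

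Terms of type 1 will have few parameters. Terms of type 2 will have small norm, and terms of type 3 can be ignored. Define
$$S(\ell)=\sum_{I\text{ of type 2 or 3}}a_I\sqrt{\min\{U_I/T,1\}}.$$
The algorithm uses the least $\ell$ for which
$$2^{-s\ell}\le\gamma,\qquad S(\ell)\le2^{-s}\gamma/8.\tag{5}$$
The similarity of $x$ and $x'$, with primes marking the path of $x'$, is
$$K(x,x')=\sum_{I\text{ of type 1 or 2}}w_I\,\mathbf 1\big[c_{i_{h_I}}=c'_{i_{h_I}}\big]\prod_{j<h_I}\langle v_{i_j},v'_{i_j}\rangle.\tag{6}$$
The indicator means that the two paths share that node. Table 2 gives the algorithm. For fixed $s$ and $d$, each prediction takes time polynomial in $n$, $\log(2/\gamma)$, and the number of saved instances.

TABLE 2. The storage-saving algorithm

> For each new instance $x$:
> - Find the path of $x$.
> - Let $\mathbf K$ be the similarity matrix of the saved instances, $\mathbf y$ their values, and $\mathbf k$ their similarities to $x$.
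> - Predict $\hat y=\mathbf k^\top(\mathbf K+\gamma^2\mathbf I)^{-1}\mathbf y$, or $0$ if nothing is saved.
> - Observe $y$. If $|\hat y-y|>\gamma$, save $(x,y)$ and its path.

## 3. Theoretical justification

We first show that every $f\in F_s$ is nearly linear in the features that define (6). We then show that these features have small capacity.

### 3.1. Expansion and counting lemmas

Along a path, put $R^k_0=D^kf(c_0)$. For $j\ge1$ put
$$R^k_j=D^kf(c_j)-\sum_{l=0}^{q-k}\frac1{l!}D^{k+l}f(c_{j-1})[u_j^l],$$
where $[u^l]$ means that $l$ arguments are set to $u$. This $k$-linear form is determined by the node $c_j$. Taylor's theorem gives $\|R^k_j\|\le2^{(1-j)(s-k)}$.

*Lemma 1*

There are numbers $0<b_I\le1$, depending only on $I$, such that
$$f(c_H)=\sum_Ib_I\,R^k_{i_k}[u_{i_0},\dots,u_{i_{k-1}}].\tag{7}$$
The term with index $I$ has absolute value at most $2^sa_I$.

*Proof*

Telescoping gives
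$$D^kf(c_i)=\sum_{j=0}^iR^k_j+\sum_{j=1}^i\sum_{l=1}^{q-k}\frac1{l!}D^{k+l}f(c_{j-1})[u_j^l].$$
Apply this with $k=0$ and $i=H$. Apply it again to each derivative on the right, and continue. The order of the derivative rises and the level falls at each substitution, so the process ends. Each index occurs once. Its coefficient is the product of $1/l!$ over the multiplicities $l$ of the levels in $i_0,\dots,i_{k-1}$. The bound follows from $|u_j|\le2^{1-j}$. ∎

*Lemma 2*

Let $\Lambda=1+\min\{\ell,\log_2n\}$. Then $S(\ell)\le C\Lambda^Cg(T)$. If $s\le2$ and $d>2s-2$, then $S(\ell)\le C2^{-s\ell}$.

*Proof*

Let $I$ have type 2 or 3. Write $\Delta=\Delta_I$ and $e=(i_0-\ell)_+$. Since $I$ is not of type 1,
$$t_{i_h}n^h>T\Delta^{-q-4}\qquad(0\le h\le k).\tag{8}$$
The case $h=0$ gives
$$2^{-i_0}\le\Delta^C2^{-e}T^{-1/d}.\tag{9}$$

Put $U=\min\{U_I,T\}$, so that $U\ge1$. Suppose first that $k\ge1$. Then $t_{i_h}\ge\max\{1,U/n^{h-1}\}$ for $1\le h\le k$. These lower bounds are nonincreasing in $h$, and $\sum_{j\ge k}\alpha_j=s-k$. Therefore $a_I\le2^{-i_0}G(U)$.

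If $k=0$, then $U=T$ and $G(T)\ge T^{-(s-1)/d}$. By (9), $a_I\le\Delta^C2^{-i_0}G(U)$.

Now let $U'=\max\{U,T/n\}$, which is allowed in (1). By (8), $1\le U'/U\le\Delta^{q+4}$. Hence $G(U)\le\Delta^CG(U')$. Combining these bounds with (9), we obtain
$$a_I\sqrt{U/T}\le\Delta^C2^{-e}g(T).$$

The case $h=k$ of (8) gives
$$\ell-i_k\le\min\big\{\ell,\ (q\log_2n+(q+4)\log_2\Delta)/d\big\}.$$
Since $\Delta=1+\max\{i_0-\ell,\ell-i_k\}$, it follows that $\Delta\le C(\Lambda+e)$. At most $Cx^{q+1}$ indices have $\Delta_I\le x$. Thus
$$S(\ell)\le Cg(T)\sum_{e\ge0}(\Lambda+e)^C2^{-e}\le C\Lambda^Cg(T).$$

Finally, let $s\le2$ and $d>2s-2$, so that $q=1$. For $k=0$, (8) forces $i_0\ge\ell-C$, and these indices contribute at most $C2^{-s\ell}$. For $k=1$, the contribution of $I$ is
$$2^{-i_0-(s-1)i_1}\min\{1,2^{d(i_1-\ell)/2}\}\le2^{-s\ell}\Delta^C2^{-e-\eta|i_1-\ell|},$$
where $\eta=\min\{s-1,\ d/2-s+1\}>0$. Here $\Delta\le1+e+|i_1-\ell|$, and each pair $(e,i_1)$ allows at most $1+|i_1-\ell|$ values of $i_0$. The sum is therefore at most $C2^{-s\ell}$. ∎

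Write $L=\min\{\log_2(2n),\log_2(2/\gamma)\}$. Lemma 2 shows that the $\ell$ chosen in (5) exists and satisfies
$$T\le CL^CV(\gamma).\tag{10}$$
To see this, let $\ell^*$ be the least integer with $C\Lambda^Cg(2^{d\ell^*})\le\gamma$, where $C$ is large enough for this to imply (5). By (2), $1\le\ell^*\le C\log_2(2/\gamma)$, so $\Lambda\le CL$. Minimality gives $2^{d(\ell^*-1)}\le V(\gamma/(CL^C))$, and (10) follows. In the second case of Lemma 2 we get $T\le C\gamma^{-d/s}$ directly.

*Lemma 3*

Let $x_1,\dots,x_M$ belong to an admissible set and be inserted in the tree in that order. Their similarity matrix $\mathbf K$ is the Gram matrix of vectors $\phi_1,\dots,\phi_M$ with the following properties.

(a) For each $f\in F_s$ there is a vector θ with $\|\theta\|^2\le CT$ and $|\langle\theta,\phi_t\rangle-f(x_t)|\le\gamma/4$ for all $t$.

(b) For $\lambda>0$ and $z=M\gamma^2/(\lambda T)$,
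$$\log\det(\mathbf I+\mathbf K/\lambda)\le zT/8+CT(1+\log(1+z)).$$

*Proof*

Assign orthonormal vectors $e_c$ to the nodes $c$. For $I$ of type 1 or 2, with $h=h_I$, put
$$\phi_I(x)=e_{c_{i_h}}\otimes v_{i_0}\otimes\dots\otimes v_{i_{h-1}}.$$
These vectors have length at most 1 and lie in a space of dimension at most $At_{i_h}n^h$. The direct sums $\phi_t=\bigoplus_I\sqrt{w_I}\,\phi_I(x_t)$ have Gram matrix (6).

(a) In the $I$th term of (7), the form $R^k_{i_k}$ and the vectors $u_{i_h},\dots,u_{i_{k-1}}$ are determined by the node $c_{i_h}$. So this term is an $h$-linear form attached to that node, evaluated at $v_{i_0},\dots,v_{i_{h-1}}$. The form has norm at most $2^sa_I$.

For $h\ge1$, an $h$-linear form of norm $a$ has squared entries summing to at most $n^{h-1}a^2$. To see this, fix $h-1$ arguments at basis vectors and sum. The term thus equals $\langle\theta_I,\phi_I(x)\rangle$, where
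$$\|\theta_I\|^2\le C\,t_{i_h}n^{(h-1)_+}a_I^2.$$

Let $\theta=\bigoplus_I\theta_I/\sqrt{w_I}$. An index of type 1 contributes at most $CT\Delta_I^{-q-4}$ to $\|\theta\|^2$. An index of type 2 contributes at most $C(T/\gamma)a_I\sqrt{U_I/T}$. We have
$$\sum_I\Delta_I^{-q-3}\le C\sum_{x\ge1}x^{q+1}x^{-q-3}\le C.\tag{11}$$
Together with (5), this gives $\|\theta\|^2\le CT$.

The omitted terms, of type 3, total at most $2^sS(\ell)\le\gamma/8$. Also $|f(x)-f(c_H)|\le2^{-H}\le\gamma/8$. This proves (a).

(b) The function $\log\det(\mathbf I+\cdot)$ is subadditive on positive semidefinite matrices. So we may bound the indices separately.

For type 2 we use the trace. By (5), these indices contribute at most
$$\frac M\lambda\sum w_I\le\frac{M\gamma^2}{8\lambda}=\frac{zT}8.$$

The matrix of an index of type 1 has rank at most $D=AT\Delta_I^{-q-4}$ and trace at most $Mw_I$. By (5), $w_I\le2^{2s(\Delta_I-\ell)}\le2^{2s\Delta_I}\gamma^2$. By concavity of the logarithm, its contribution is at most
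$$D\log\Big(1+\frac{Mw_I}{\lambda D}\Big)\le CT\Delta_I^{-q-4}\big(\Delta_I+\log(1+z)\big).$$
Summing with (11) proves (b). ∎

### 3.2. Storage and prediction theorems

We use two standard identities for ridge regression (see Zhdanov and Kalnishkan 2013). Let $\hat y_t$ be the prediction of $y_t$ from the first $t-1$ instances, computed as in Table 2 with λ in place of $\gamma^2$. The pivots in the triangular factorization of $\mathbf K+\lambda\mathbf I$ have the form $\lambda(1+z_t)$ with $z_t\ge0$, and
$$\sum_t\frac{(y_t-\hat y_t)^2}{1+z_t}=\min_\theta\Big\{\lambda\|\theta\|^2+\sum_t(y_t-\langle\theta,\phi_t\rangle)^2\Big\},\tag{12}$$
$$\sum_t\log(1+z_t)=\log\det(\mathbf I+\mathbf K/\lambda).\tag{13}$$

*Theorem 1*

Let $X$ be admissible, $f\in F_s$, and $0<\gamma\le1$. Present any sequence of instances from $X$, with values satisfying $|y-f(x)|\le\gamma/2$. The algorithm of Table 2 errs by more than γ at most
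$$CL^CV(\gamma)$$
times, and it saves only these instances. If $s\le2$ and $d>2s-2$, the bound improves to $C\gamma^{-d/s}$, for every $n$.

*Proof*

Instances that are not saved leave the algorithm unchanged. So consider the first $M$ saved instances, and take $\lambda=\gamma^2$. Each of them has $|y_t-\hat y_t|>\gamma$. Also, $1/(1+z)+\log(1+z)\ge1$ for $z\ge0$. Therefore
$$M\le\sum_t\frac{(y_t-\hat y_t)^2}{\gamma^2(1+z_t)}+\sum_t\log(1+z_t).$$
The vector θ of Lemma 3 has $|y_t-\langle\theta,\phi_t\rangle|\le3\gamma/4$. By (12), (13), and Lemma 3,
$$M\le CT+\frac9{16}M+\frac18M+CT\big(1+\log(1+M/T)\big).$$
Hence $M\le CT$. Now apply (10) and the remark after it. ∎

The next theorem concerns the model of Kibler *et al.* (1989). Its proof is the conversion of Littlestone (1989).

*Theorem 2*

Let $0<\gamma\le1$ and $0<\epsilon,\delta<1/2$. For every distribution on an admissible set and every $f\in F_s$,
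$$C\,\frac{L^CV(\gamma)+\log(1/\delta)}{\epsilon}$$
noise-free examples suffice for the following guarantee. With confidence $1-\delta$, the learned predictor has error at most γ outside a set of probability at most ε. It is determined by an ordered list of at most $CL^CV(\gamma)$ examples.

*Proof*

Let $M$ be the bound in Theorem 1. Run the algorithm on $m=\lceil C(M+\log(1/\delta))/\epsilon\rceil$ examples. It passes through at most $M+1$ predictors.

As long as the current predictor fails with probability greater than $\epsilon/2$, its mistakes dominate Bernoulli trials with that success probability. With probability at least $1-\delta/2$, $m$ such trials have more than $M$ successes. On that event, one of the predictors must fail with probability at most $\epsilon/2$.

Select the predictor with fewest failures on $\lceil C\log((M+1)/\delta)/\epsilon\rceil$ fresh examples. By Chernoff's bounds, with probability at least $1-\delta/2$, the selected predictor fails with probability at most ε. ∎

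Now suppose that the examples $(x,y)$ are independent, with $|y|\le1$ and $E[y\mid x]=f(x)$. For $m\ge1$, let $\gamma_m$ be the unique solution of $V(\gamma_m)=m\gamma_m^2$.

*Theorem 3*

From $m$ such examples one can compute a predictor $\bar f$ with
$$E(\bar f(x)-f(x))^2\le C\big(\log_2(2\min\{m,n\})\big)^C\gamma_m^2,$$
for every $f\in F_s$ and every distribution of $x$ on an admissible set.

*Proof*

Take $\gamma=\gamma_m$ and $\lambda=m\gamma^2/T$. Save every example. Let $\tilde y_t$ be $\hat y_t$ clipped to $[-1,1]$. Then
$$(y_t-\tilde y_t)^2\le\min\{(y_t-\hat y_t)^2,4\}\le\frac{(y_t-\hat y_t)^2}{1+z_t}+4\log(1+z_t).$$
By (12), (13), and Lemma 3 with $z=1$,
$$\sum_t(y_t-\tilde y_t)^2\le\sum_t(y_t-\langle\theta,\phi_t\rangle)^2+Cm\gamma^2+CT.$$

The vectors θ and $\phi_t$ do not depend on the observed values. Subtract $\sum_t(y_t-f(x_t))^2$ from both sides and take expectations. This gives
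$$\sum_tE(\tilde y_t-f(x_t))^2\le Cm\gamma^2+CT.$$
Let $\bar f$ be the average of the $m$ clipped predictors. By convexity its risk is at most $C(\gamma^2+T/m)$. Now apply (10), noting that $\gamma_m\ge m^{-1/2}$. ∎

## 4. Lower bounds

Assume throughout this section that $n\ge d$. We construct a set on which the values of functions in $F_s$ can be chosen independently.

*Lemma 4*

For each $T\ge1$ there is an admissible set of at least $cT$ points on which every assignment of the values $\pm c\,g(T)$ is realized by a member of $F_s$.

*Proof*

It is enough to construct a set of diameter at most $C$ that can be covered by $Cr^{-d}$ balls of radius $Cr$, for each $r\le1$. The functions need only satisfy the bounds defining $F_s$ up to a factor $C$, on all of $R^n$. A translation and a constant rescaling of the set and of the functions then give the lemma, even with $A=1$. Since $F_s$ is closed under multiplication by numbers in $[0,1]$, values larger than required are harmless.

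*Centers.* Let $D=\lceil d\rceil\le n$ and $\mu=2^{-D/d}\le1/2$. Given $N\ge1$, let $h\ge1$ be least with $2^{Dh}\ge N$. Consider the points $\sum_{t<h}\mu^t\xi_t$, where $\xi_t\in\{0,1\}^D$. There are between $N$ and $2^DN$ of them. They are at least $\mu^{h-1}\ge N^{-1/d}$ apart. Grouping them by initial digits gives the required covering bound. Multiply this set by $3\sqrt{q+1}$ and call it $Z(N)$.

Fix a smooth function χ that equals 1 on $[0,q]$ and 0 on $[q+1,\infty)$, and put $\psi(x)=\chi(|x|^2)$. Its derivatives of order at most $q+1$ have norms at most $C$, for every $n$.

If $n<q$, then $g(T)\le CT^{-s/d}$. In this case take the set $Z(T)$ and the functions $\rho^s\sum_z\pm\psi((x-z)/\rho)$, with $\rho=T^{-1/d}$. Their smoothness is checked as at the end of this proof. From now on let $n\ge q$.

*The set.* Let $U$ attain the maximum in (1). Put $T_0=T$ and $T_j=\max\{1,U/n^{j-1}\}$ for $1\le j\le q$. Put $\rho_j=T_j^{-1/d}$. Then $1\le T_j/T_{j+1}\le n$, and
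$$g(T)=\sqrt{T_1/T_0}\;\rho_0\rho_1\cdots\rho_{q-1}\,\rho_q^{\,s-q}.\tag{14}$$

Choose orthogonal subspaces $E_0,\dots,E_{q-1}$ of dimension $b=\lfloor n/q\rfloor$. For $0\le j<q$, let $m_j=\lceil T_j/(2qT_{j+1})\rceil$. Then $m_j\le b$ and $m_j\le T_j/T_{j+1}$.

Let $a=(a_0,a')$, with $a'=(a_1,\dots,a_{q-1})$, range over $1\le a_j\le m_j$. For $j\ge1$, let $e^j_1,\dots,e^j_b$ be an orthonormal basis of $E_j$. For each $a'$, let the vectors $p_{a_0,a'}$ be an orthonormal family in $E_0$, to be chosen below. The points are
$$x_{z,a}=z+\rho_0p_a+\sum_{j=1}^{q-1}\rho_je^j_{a_j},\qquad z\in Z(T_q).$$
Their number is between $cT$ and $CT$.

This count gives the covering bound for $r<\rho_0$. For $\rho_{j-1}\le r<\rho_j$, group the points by $(z,a_j,\dots,a_{q-1})$. There are at most $CT_j\le Cr^{-d}$ groups, each of radius at most $\sqrt q\,r$. For $r\ge\rho_q$, use the covering of $Z(T_q)$.

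*Forms of small norm.* For signs $\sigma=(\sigma_a)$ define
$$B_\sigma(\xi_0,\dots,\xi_{q-1})=\sum_a\sigma_a\langle p_a,\xi_0\rangle\prod_{j=1}^{q-1}\langle e^j_{a_j},\xi_j\rangle.$$
We bound its norm by the usual net argument for random tensors (Tomioka and Suzuki 2014). Choose the orthonormal families independently and uniformly at random.

For fixed σ, the vectors $\sum_{a_0}\sigma_ap_a$, indexed by $a'$, are independent and uniform on the sphere of radius $\sqrt{m_0}$ in $E_0$. A uniform unit vector $p$ in $E_0$ satisfies $E\exp(t\langle p,\xi\rangle)\le\exp(t^2|\xi|^2/(2b))$. For fixed unit vectors $\xi_j\in E_j$, it follows that
$$P\big(|B_\sigma(\xi_0,\dots,\xi_{q-1})|>t\sqrt{m_0}\big)\le2e^{-bt^2/2}.$$
The unit sphere of each $E_j$ has a $1/(2q)$-net with at most $(1+4q)^b$ points. The norm of $B_\sigma$ is at most twice its maximum on the product of these nets. Hence $\|B_\sigma\|\le C\sqrt{m_0}$ with probability at least $3/4$.

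We can therefore fix the families so that this bound holds for at least three quarters of all σ. Call these sign vectors *good*.

Sauer's lemma (1972) says that a family of sign vectors of length $N$ that realizes all patterns on no set of $v+1$ coordinates has at most $\sum_{i\le v}\binom Ni$ members. This sum is at most $2^{N-1}$ when $v<N/2$. So the good vectors realize all patterns on some set containing at least half the values of $a$. Keep only the corresponding points $x_{z,a}$.

*The functions.* Given signs on the remaining points, extend them to a good vector $\sigma(z)$ for each center $z$. Put $P_z(x)=B_{\sigma(z)}(x,\dots,x)$ and
$$f(x)=\frac{\rho_q^s}{\sqrt{m_0}}\sum_z(\psi P_z)\Big(\frac{x-z}{\rho_q}\Big).$$
The summands have disjoint supports. The derivatives of $\psi P_z$ of order at most $q+1$ have norms at most $C\sqrt{m_0}$. Therefore $\|D^kf\|\le C\rho_q^{s-k}$ for $k\le q+1$, and
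$$\|D^qf(x)-D^qf(x')\|\le C\rho_q^{s-q}\min\{1,|x-x'|/\rho_q\}\le C|x-x'|^{s-q}.$$

Finally, $|x_{z,a}-z|^2\le q\rho_q^2$, so orthonormality gives
$$f(x_{z,a})=\sigma_a(z)\,m_0^{-1/2}\rho_0\cdots\rho_{q-1}\,\rho_q^{s-q}.$$
Since $m_0\le T_0/T_1$, (14) shows that this has absolute value at least $g(T)$. ∎

*Theorem 4*

Let $n\ge d$. There is a constant $\gamma_0>0$, depending only on $s,d,A$, such that (a)–(c) hold for $\gamma\le\gamma_0$. All four bounds concern the worst case over admissible sets and $f\in F_s$, and they hold even if the learner knows the set.

(a) Every online algorithm can be forced, on noise-free data, to err by more than γ at least $cV(\gamma)$ times in expectation.

(b) A scheme that reproduces every noise-free data set to within γ from a saved subset alone must sometimes save $cV(\gamma)$ instances. If it may use an ordered list, it must sometimes save $cV(\gamma)/\log(2V(\gamma))$.

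(c) For $\epsilon\le1/8$ and $\delta\le1/100$, the accuracy guarantee of Theorem 2 requires $c(V(\gamma)+\log(1/\delta))/\epsilon$ examples.

(d) In the model of Theorem 3, every predictor has worst-case risk at least $c\gamma_m^2$.

*Proof*

Apply Lemma 4 with $T=V(C\gamma)$, for a suitable $C$. By (2), we obtain $v\ge cV(\gamma)$ points on which all assignments of the values $\pm2\gamma$ are realized. For small $\gamma_0$ we have $v\ge2$. No prediction is within γ of both values.

For (a), present these points with independent random signs. Each prediction fails with probability at least $1/2$.

For (b), the $2^v$ assignments need distinct representations. With at most $M$ saved instances, there are at most $\sum_{j\le M}\binom vj2^j$ labelled subsets and at most $(2v+1)^M$ ordered lists. The two bounds follow.

For (c), the sign of an accurate predictor learns the class of all binary labellings of the $v$ points. For the stated ε and δ, learning a class of Vapnik–Chervonenkis dimension $v\ge2$ requires $\Omega((v+\log(1/\delta))/\epsilon)$ examples (Ehrenfeucht *et al.* 1989).

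For (d), take $\gamma=c'\gamma_m$, with $c'$ small. Let $x$ be uniform on the $v$ points, and let $y\in\{-1,1\}$ have mean $f(x)=\pm2\gamma$. Changing one sign changes the law of the sample by Kullback–Leibler divergence at most
$$Cm\gamma^2/v\le Cm\gamma^2/V(\gamma_m)=Cc'^2.$$
For small $c'$, Pinsker's inequality shows that every test of that sign fails with probability at least $1/4$ under independent uniform signs. A wrong sign costs at least $4\gamma^2/v$ in risk. Summing over the points gives risk at least $\gamma^2$. ∎

By Theorems 3 and 4(d), the minimax risk is $\gamma_m^2$ up to a power of $\log(2\min\{m,n\})$. Substituting (3) and (4) gives
$$\gamma_m^2=\Big(\frac{n^\kappa}m\Big)^{2s/(2s+d)}\quad\text{if }m\ge n^{q(1+2s/d)},\qquad\gamma_m^2=m^{-2/(2+\beta)}\quad\text{if }m\le n.$$

## 5. Discussion

Saving only mispredicted instances is enough for nearly optimal numeric prediction at every smoothness $s>1$. Local linearity has a special place among these. When $d>2$, it reduces storage from the $\gamma^{-d}$ needed for bounded slope to $C\gamma^{-d/2}$, with no dependence on the number of attributes. No higher smoothness improves the exponent uniformly in $n$. When $d<2$, even the familiar exponent $d/2$ cannot be attained uniformly in $n$, and the correct exponent is $2d/(d+2)$.

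The choice of distance matters. Kibler *et al.* (1989) describe their similarity as Euclidean, but the formula they display uses city-block distance. Under that distance, the points $\gamma e_i$, for $i\le\gamma^{-d}\le n$, have packing exponent $d$. Linear functions of slope at most 1 realize every assignment of $\pm\gamma$ on them. So the gain from local linearity that is uniform in $n$ is lost.

The algorithm is given $s$ and $d$. If a correct pair is only known to be among $J$ candidates, one can run $J$ copies and predict their weighted median. When the median errs by more than γ, pass the instance to all copies and halve the weights of those that also erred. The weighted majority argument of Littlestone and Warmuth (1994) then bounds the storage by a constant times the bound of Theorem 1 plus $O(\log J)$.

The results have three limitations. First, we have not determined the logarithmic factors, except for the mistake bound when $s\le2$ and $d>2s-2$. Second, the lower bounds are for the worst admissible set, and a smooth manifold may be easier. Third, our predictions are linear combinations of saved values whose weights may be negative. We make no claim about rules restricted to averaging.
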